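# Worst-case constraint violation in stochastic output feedback MPC with intermittent observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper analyses the model predictive control (MPC) law of Yan, Cannon and Goulart for linear systems with noisy measurements, Bernoulli packet losses and a discounted expectation constraint. Its state estimate comes from a fixed-gain observer and need not be the conditional mean. We ask by what factor the closed loop system can exceed the constraint threshold. Suppose first that only open loop perturbations are optimised online, and that the observer gain and initial covariance take their steady state values. The supremum of the factor over plants, noise distributions and arrival probabilities is then exactly $(1+\sqrt\beta)/(1-\sqrt\beta)$, where $\beta$ is the discount factor. For a fixed arrival probability $\lambda<1$, the supremum is asymptotic to $4\lambda/(1-\beta)$ as $\beta\to1$, even for Gaussian systems. If feedback gains are also optimised online, no finite factor is valid. For every $\beta,\lambda\in(0,1)$, this is shown by stable four-state Gaussian systems with the LQ gain and the steady state Kalman gain. Finally, we restore constraint satisfaction, for all noise distributions with the given first and second moments, by replacing the scalar threshold update with a linear matrix inequality.

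## 1. Introduction

A controller that receives its measurements over a wireless network must act on estimates built from noisy and incomplete data. When the noise is unbounded, state constraints are usually imposed in probability or in expectation. An MPC law then needs a mechanism that turns constraints on its predictions into a guarantee for the closed loop system.

For state feedback, such a mechanism is well established. The previous plan is evaluated at the new state, and the new plan is required to perform at least as well with respect to the constraint. Yan et al. (2018) use this rule for discounted constraints, and Wang and Gros (2021) use it for mission-wide probabilistic constraints. Bartos et al. (2025) combine it with online optimisation of feedback gains. The analysis relies on predictions being true conditional expectations. An alternative is indirect feedback (Hewing et al., 2020), which keeps an error process independent of the optimisation. Bartos et al. (2025) illustrate numerically that its guarantee can be lost when gains are optimised online.

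For output feedback, conditional expectations are harder to obtain. Hokayem et al. (2012) and Mishra et al. (2020) assume Gaussian noise and use Kalman filters. Ao et al. (2025) allow sub-Gaussian noise by using indirect feedback with fixed gains. With packet losses, the Kalman gain depends on the loss history, and a constant gain is in general suboptimal (Sinopoli et al., 2004). Different difficulties, caused by predicting with averaged dynamics under input losses, are identified by Trodden and Li (2026).

Yan et al. (2020) carry the state feedback rule over to intermittent observations. They use a constant observer gain, optimise affine feedback gains online, and assume knowledge of only two moments of the noise. They state that the discounted constraint holds in closed loop, but their argument identifies the observer state with the conditional mean. This paper asks what the rule guarantees when the two differ. To our knowledge the question has not been studied. The contributions are as follows:

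- With fixed feedback gains and a steady state observer, we bound the closed loop constraint value by $(1+\sqrt\beta)/(1-\sqrt\beta)$ times its threshold, and show that no smaller factor holds for all plants, distributions and arrival probabilities;
- In the same setting, we show that the worst factor for Gaussian systems is asymptotic to $4\lambda/(1-\beta)$ as $\beta\to1$ for each $\lambda<1$, although it equals one for $\lambda=1$;
- With optimised feedback gains, we show that the factor is unbounded over four-state systems, so the guarantee of Yan et al. (2020) needs a further hypothesis;
- We give a convex, recursively feasible modification that satisfies the constraint for all stabilising gains and all distributions with the given moments, provided it is initially feasible.

Section 2 describes the control law. Section 3 derives the upper bound and Section 4 proves that it is tight. Section 5 treats optimised feedback gains and Section 6 presents the modified constraint. Sections 7 and 8 contain numerical examples and conclusions.

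*Notation:* The Euclidean norm is $\|x\|$, and $\|x\|_Q^2:=x^\top Qx$. For a sequence $p=(p^{(0)},p^{(1)},\ldots)$ we write $\|p\|_\beta^2:=\sum_i\beta^i\|p^{(i)}\|^2$, and $\mathcal Tp$ is its left shift. The positive part of $Z$ is $Z_+$, and $1_{\mathcal E}$ is the indicator of an event $\mathcal E$. Throughout, $\beta\in(0,1)$ and

$$\rho:=\sqrt\beta,\qquad \kappa_\beta:=\frac{1+\rho}{1-\rho}.$$

## 2. Problem description

### 2.1 System model and feedback information

Consider the system

$$x_{k+1}=Ax_k+Bu_k+Dw_k,\qquad y_k=Cx_k+v_k. \tag{1}$$

At time $k$ the controller receives $(\gamma_k,\gamma_ky_k)$, where $\gamma_k\in\{0,1\}$ and $\mathbb P\{\gamma_k=1\}=\lambda\in(0,1]$. The sequences $\{w_k\}$ and $\{v_k\}$ are i.i.d., with zero means and covariances $\Sigma_w\succeq0$ and $\Sigma_v\succ0$. The initial state has mean $\hat x_0$ and covariance $\Sigma_0$. The random variables $x_0,w_k,v_k,\gamma_k$, $k\ge0$, are mutually independent.

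The observer is

$$\hat x_{k+1}=A\hat x_k+Bu_k+AM\zeta_k,\qquad \zeta_k:=\gamma_k(y_k-C\hat x_k). \tag{2}$$

Let $e_k:=x_k-\hat x_k$ and $\Psi_k:=A(I-\gamma_kMC)$. The error and the covariance computed by the controller satisfy

$$\begin{aligned}e_{k+1}&=\Psi_ke_k-\gamma_kAMv_k+Dw_k,\\ \Sigma_{k+1}&=\Psi_k\Sigma_k\Psi_k^\top+\gamma_kAM\Sigma_vM^\top A^\top+D\Sigma_wD^\top.\end{aligned} \tag{3}$$

Neither $e_k$ nor $\zeta_k$ depends on the control inputs. Conditional on $\gamma_0,\ldots,\gamma_{k-1}$, the error $e_k$ has mean zero and covariance $\Sigma_k$.

**Assumption 1.** The gain $K$ makes $\Phi:=A+BK$ Schur stable, and the gain $M$ makes $\xi_{k+1}=\Psi_k\xi_k$ mean-square stable.

**Assumption 2.** With $S:=C\Sigma_0C^\top+\Sigma_v$, we have $M=\Sigma_0C^\top S^{-1}$ and

$$\Sigma_0=A\Sigma_0A^\top+D\Sigma_wD^\top-\lambda AMSM^\top A^\top. \tag{4}$$

Assumption 1 is in force throughout. Assumption 2 selects the steady state Kalman gain suggested by Yan et al. (2020), together with the matching initial covariance. It is not needed in Section 6.

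### 2.2 Receding horizon control law

We recall the scheme of Yan et al. (2020). A plan $\theta=(\{c_i\},\{L_{i,j}\})$ defines the predicted inputs

$$u_{i|k}=K\hat x_{i|k}+c_i+\sum_{j=0}^iL_{i,j}\zeta_{j|k}, \tag{5}$$

where $c_i=0$ and $L_{i,j}=0$ for $i\ge N$. Predictions follow (1) and (2), starting from an estimate $\hat x$ and an error with mean zero and covariance $\Sigma$. For $Q\succeq0$, $R\succ0$ and a matrix $H$, define

$$\begin{aligned}J(\theta,\hat x,\Sigma)&:=\sum_{i=0}^\infty\beta^i\,\mathbb E\{\|x_{i|k}\|_Q^2+\|u_{i|k}\|_R^2\},\\ G(\theta,\hat x,\Sigma)&:=\sum_{i=0}^\infty\beta^i\,\mathbb E\{\|Hx_{i|k}\|^2\}.\end{aligned}$$

Before the $k$th packet is due, the controller computes

$$\theta_k^*=\arg\min_\theta\ J(\theta,\hat x_k,\Sigma_k)\quad\text{s.t.}\quad G(\theta,\hat x_k,\Sigma_k)\le\mu_k. \tag{6}$$

It then applies $u_k=K\hat x_k+c^*_{0|k}+L^*_{0,0|k}\zeta_k$. The remainder of this plan, denoted $\theta^\circ_{k+1}$, has entries

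$$c^\circ_{i|k+1}=c^*_{i+1|k}+L^*_{i+1,0|k}\zeta_k,\qquad L^\circ_{i,j|k+1}=L^*_{i+1,j+1|k}.$$

The thresholds are

$$\mu_0=\epsilon>0,\qquad \mu_k=G(\theta_k^\circ,\hat x_k,\Sigma_k)\quad(k\ge1). \tag{7}$$

We assume that (6) is feasible at $k=0$, so that it is feasible for all $k$. We call this the *full scheme*. The *restricted scheme* fixes $L_{i,j}=0$, as in Section 8 of Yan et al. (2020). The quantity of interest is

$$G_{\rm cl}:=\sum_{k=0}^\infty\beta^k\,\mathbb E\{\|Hx_k\|^2\},$$

evaluated along closed loop trajectories, and we ask how large $G_{\rm cl}/\epsilon$ can be.

**Remark 1.** Section 6 of Yan et al. (2020) states that $G_{\rm cl}\le\epsilon$. The proof treats $G(\theta,\hat x_k,\Sigma_k)$ as an expectation conditional on the received data. This is valid if $e_k$ has mean zero and covariance $\Sigma_k$ given those data. Equation (3) provides these moments given the loss sequence only, whereas $\theta_k^*$ also depends on the measured values.

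## 3. Closed loop bound with fixed feedback gains

This section bounds $G_{\rm cl}$ for the restricted scheme. We use the following standard property of optimal linear filters with precomputed gains (see e.g. Costa et al., 2005).

**Lemma 2.** *Under Assumption 2, $e_k$ and $\zeta_k$ have zero means and covariances $\Sigma_0$ and $\lambda S$. Both are uncorrelated with $\zeta_j$ for all $j<k$.*

*Proof:* The means and covariances follow by induction from (3) and (4). Since $e_{k+1}=Ae_k-AM\zeta_k+Dw_k$, we have

$$\mathbb E\{e_{k+1}\zeta_k^\top\}=\lambda A(\Sigma_0C^\top-MS)=0.$$

For $j<k$, independence gives

$$\mathbb E\{e_{k+1}\zeta_j^\top\}=A(I-\lambda MC)\,\mathbb E\{e_k\zeta_j^\top\},\qquad \mathbb E\{\zeta_k\zeta_j^\top\}=\lambda C\,\mathbb E\{e_k\zeta_j^\top\}.$$

Induction on $k$ completes the proof. ∎

The optimal plan is a nonlinear function of past innovations, so Lemma 2 does not prevent it from being correlated with $e_k$ and $\zeta_k$.

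In the restricted scheme, $\theta$ affects only the means of the predictions. Let $p_k$ be the sequence of predicted means of $Hx_{i|k}$, $i\ge0$, under $\theta_k^*$, and let $g_k:=(H\Phi^iAM\zeta_k)_{i\ge0}$. The corresponding sequence of means under $\theta^\circ_{k+1}$ is $\mathcal Tp_k+g_k$. The variance terms on the two sides of the constraint in (6) cancel, so

$$\|p_{k+1}\|_\beta\le\|\mathcal Tp_k+g_k\|_\beta,\qquad \beta\|\mathcal Tp_k\|_\beta^2=\|p_k\|_\beta^2-\|H\hat x_k\|^2. \tag{8}$$

By Lemma 2, the quantities $a_g:=\mathbb E\{\|g_k\|_\beta^2\}$ and $a_e:=\mathbb E\{\|He_k\|^2\}$ do not depend on $k$. In the predictions made at time zero, the deviation of $Hx_{i|0}$ from its mean is

$$He_i+\sum_{j<i}H\Phi^{i-1-j}AM\zeta_j,$$

and these terms are uncorrelated. Initial feasibility therefore implies

$$\|p_0\|_\beta^2+\frac{\beta a_g}{1-\beta}+\frac{a_e}{1-\beta}\le\epsilon. \tag{9}$$

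**Theorem 3.** *Under Assumptions 1 and 2, the restricted scheme satisfies*

$$\frac{G_{\rm cl}}{\epsilon}\le\min\Big\{\kappa_\beta,\ 2+\big(\sqrt{\lambda\kappa_\beta}+\sqrt{1-\lambda}\big)^2\Big\}. \tag{10}$$

*If in addition $\lambda=1$ and $x_0,w_k,v_k$ are Gaussian, then $G_{\rm cl}\le\epsilon$.*

*Proof:* For $s,t>0$ and any norm,

$$\frac{\|x+y\|^2}{s+t}\le\frac{\|x\|^2}{s}+\frac{\|y\|^2}{t}.$$

Let $k\ge1$. Applying this inequality to (8) with $s=1-\rho^k$ and $t=\rho^k(1-\rho)$ gives

$$\frac{\beta^{k+1}\|p_{k+1}\|_\beta^2}{1-\rho^{k+1}}\le\frac{\beta^k(\|p_k\|_\beta^2-\|H\hat x_k\|^2)}{1-\rho^k}+\frac{\beta\rho^k\|g_k\|_\beta^2}{1-\rho}.$$

Applying it to $Hx_k=H\hat x_k+He_k$ with $s=1-\rho^k$ and $t=\rho^k$ gives

$$\beta^k\|Hx_k\|^2\le\frac{\beta^k\|H\hat x_k\|^2}{1-\rho^k}+\rho^k\|He_k\|^2.$$

With $V_k:=\beta^k\mathbb E\{\|p_k\|_\beta^2\}/(1-\rho^k)$, adding these inequalities yields

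$$\beta^k\mathbb E\{\|Hx_k\|^2\}+V_{k+1}\le V_k+\rho^k\Big(\frac{\beta a_g}{1-\rho}+a_e\Big). \tag{11}$$

At $k=0$, both $p_0$ and $\hat x_0$ are deterministic, so the cross terms vanish and

$$\begin{aligned}\mathbb E\{\|Hx_k\|^2\}&=\mathbb E\{\|H\hat x_k\|^2\}+a_e,\\ \beta\,\mathbb E\{\|p_{k+1}\|_\beta^2\}&\le\mathbb E\{\|p_k\|_\beta^2-\|H\hat x_k\|^2\}+\beta a_g.\end{aligned} \tag{12}$$

Hence (11) also holds at $k=0$ with $V_0:=\|p_0\|_\beta^2/(1-\rho)$. Summing over $k$, we obtain

$$G_{\rm cl}\le\frac{\|p_0\|_\beta^2}{1-\rho}+\frac{\beta a_g}{(1-\rho)^2}+\frac{a_e}{1-\rho}.$$

Since $\kappa_\beta/(1-\beta)=(1-\rho)^{-2}$, a termwise comparison with (9) gives $G_{\rm cl}\le\kappa_\beta\epsilon$.

For the second bound, define $U_k\ge0$ by

$$U_k^2:=\sum_{j<k}\beta^j\|H\hat x_j\|^2+\beta^k\|p_k\|_\beta^2.$$

By (8) and the triangle inequality, $U_{k+1}\le U_k+\rho^{k+1}\|g_k\|_\beta$. Write $\|g_k\|_\beta=\gamma_kf_k$, where $f_k$ is a function of $Ce_k+v_k$ and $\mathbb E\{f_k^2\}=a_g/\lambda$. Split $\gamma_kf_k$ into $\lambda f_k+(\gamma_k-\lambda)f_k$. The second terms are mutually uncorrelated and have variance $(1-\lambda)a_g$. The root mean square of $\sum_k\rho^{k+1}\|g_k\|_\beta$ is therefore at most

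$$\sqrt{\lambda a_g}\,\frac{\rho}{1-\rho}+\sqrt{\frac{(1-\lambda)\beta a_g}{1-\beta}}.$$

Minkowski's inequality now gives

$$\sqrt{G_{\rm cl}}\le\|p_0\|_\beta+\big(\sqrt{\lambda\kappa_\beta}+\sqrt{1-\lambda}\big)\sqrt{\frac{\beta a_g}{1-\beta}}+\sqrt{\frac{a_e}{1-\beta}},$$

and the second bound follows from (9) and the Cauchy–Schwarz inequality.

In the Gaussian case with $\lambda=1$, Lemma 2 makes $(e_k,\zeta_k)$ independent of $\zeta_0,\ldots,\zeta_{k-1}$. Then (12) holds for every $k$. Summing it with weights $\beta^k$ and using (9) gives $G_{\rm cl}\le\epsilon$. ∎

## 4. Tightness of the closed loop bound

Let $\kappa(\beta,\lambda)$ be the supremum of $G_{\rm cl}/\epsilon$ for the restricted scheme over all initially feasible problems, of any dimension, that satisfy Assumptions 1 and 2. Let $\kappa_{\mathcal N}(\beta,\lambda)$ be the same supremum with $x_0,w_k,v_k$ Gaussian.

The threshold in (9) accounts for the increments $g_k$ through a sum of squares. We construct plants for which the optimiser keeps postponing its control effort and aligns it with the next increment, so that the norms of the increments add.

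### 4.1 A family of tracking problems

Fix integers $d\ge1$ and $T\ge3$. The input is $u_k\in\mathbb R^d$ and the state is the shift register

$$x_k=(u_{k-1},X_{k-1},X_k,\ldots,X_{k+T+1}),$$

with $u_{-1}=0$ and disturbance $w_k=X_{k+T+2}$. We say that the block $X_{k+i}$ has *lead* $i$ at time $k$. The sensor reports $C_iX_{k+i}$ for certain leads $i\ge1$, and $\Sigma_v=\upsilon I$ with $\upsilon>0$.

Let $\sigma_j,t_j\in\mathbb R^d$ be two fixed linear functions of $X_j$. For $\Lambda>0$, choose $N=2$, $R=I$ and

$$Hx_k=u_{k-1},\qquad Kx_k=\sigma_k,\qquad \|x_k\|_Q^2=\|u_{k-1}-\Lambda t_{k-1}\|^2.$$

Equation (4) has a block diagonal solution. Its block for $u_{k-1}$ is zero. Its blocks for the successive leads are $\Sigma^{(T+1)}=\Sigma_w$ and

$$\Sigma^{(i-1)}=\Sigma^{(i)}-\lambda\Sigma^{(i)}C_i^\top(C_i\Sigma^{(i)}C_i^\top+\upsilon I)^{-1}C_i\Sigma^{(i)}, \tag{13}$$

with no subtraction at unmeasured leads. We take this solution as $\Sigma_0$ and choose $M$ by Assumption 2. The observer then treats the blocks separately. All sufficiently long powers of $\Phi$ and products of the $\Psi_k$ vanish, so Assumption 1 holds.

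All blocks have zero mean except $X_T$, for which $\mathbb E\{\sigma_T\}=0$ and $\mathbb E\{t_T\}$ is a unit vector. Let $\hat\sigma_j(k)$ and $\hat t_j(k)$ be the estimates of $\sigma_j$ and $t_j$ given by $\hat x_k$. Let $m_i$ be the trace of the covariance of the $\sigma$-component under $\Sigma^{(i)}$, normalised so that $m_{T+1}=1$.

Each $\hat\sigma_j(k)$ is linear in past innovations. By Lemma 2,

$$\mathbb E\{\|\hat\sigma_j(k)\|^2\}\le1,\qquad \mathbb E\{\|\hat\sigma_k(k)\|^2\}\le1-m_0.$$

We set

$$\epsilon:=G(0,\hat x_0,\Sigma_0)=\sum_{k\ge1}\beta^{k+1}\mathbb E\{\|\hat\sigma_k(k)\|^2\}\le\frac{\beta^2(1-m_0)}{1-\beta}. \tag{14}$$

Problem (6) can be solved explicitly. The predicted mean inputs are $\bar u_i=\hat\sigma_{k+i}(k)+c_i$, so we may use $q=(\rho^k\bar u_0,\rho^{k+1}\bar u_1)$ as the decision variable. Up to terms independent of $q$, we have $G=\beta^{1-k}\|q\|^2$ and $J=(1+\beta)\beta^{-k}\|q-\tau_k\|^2$, where

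$$\tau_k:=\frac{\beta\Lambda}{1+\beta}\big(\rho^k\hat t_k(k),\ \rho^{k+1}\hat t_{k+1}(k)\big).$$

The solution $q_k=(q_k',q_k'')$ is therefore the projection of $\tau_k$ onto a ball centred at the origin, and $q_k'=\rho^ku_k$. By (7), the radius $b_k$ of this ball satisfies $b_0=0$ and

$$b_{k+1}^2=\|q_k''+\rho^{k+1}\Delta_k\|^2+\beta^{k+2}\|\hat\sigma_{k+2}(k+1)\|^2, \tag{15}$$

where $\Delta_k:=\hat\sigma_{k+1}(k+1)-\hat\sigma_{k+1}(k)$.

**Lemma 4.** *Fix $d$, $T$ and $0\le k_0\le T-2$. Consider a sequence of these problems, on one probability space with a common loss sequence, along which $\Lambda\to\infty$ and $m_0\to1-\lambda$. Let $\mathcal E$ be an event on which $\sigma_{k_0+1},\ldots,\sigma_T$ are non-zero and common to all the problems. Suppose that on $\mathcal E$, with limits taken in probability:*

*(i) $\Delta_k\to\gamma_k\sigma_{k+1}$ for $k_0\le k\le T-1$;*

*(ii) for $k_0\le k\le T-2$, either $b_k=0$ for all the problems, or $\|\tau_k\|\to\infty$ and $\tau_k/\|\tau_k\|\to(0,\sigma_{k+1}/\|\sigma_{k+1}\|)$;*

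*(iii) $\hat t_j(k)-\mathbb E\{t_j\}\to0$ for $k\in\{T-1,T\}$ and $j\in\{k,k+1\}$.*

*Then*

$$\liminf\frac{G_{\rm cl}}\epsilon\ge\frac{1-\beta}{\lambda}\,\mathbb E\{1_{\mathcal E}Z_+^2\},\qquad Z:=\sum_{k=k_0}^{T-2}\rho^k\gamma_k\|\sigma_{k+1}\|-\rho^{T-1}\|\sigma_T\|. \tag{16}$$

*Proof:* By (15),

$$b_{k+1}\le b_k+\|\Delta_k\|+\|\hat\sigma_{k+2}(k+1)\|,$$

so each $b_k$ is bounded in mean square along the sequence. On $\mathcal E$, either alternative in (ii) therefore gives $q_k''=b_k\sigma_{k+1}/\|\sigma_{k+1}\|+o(1)$. Together with (i) and (15), this yields

$$b_{k+1}\ge b_k+\rho^{k+1}\gamma_k\|\sigma_{k+1}\|-o(1),\qquad k_0\le k\le T-2.$$

By (iii), $q''_{T-1}=b_{T-1}\mathbb E\{t_T\}+o(1)$ and $q'_T=b_T\mathbb E\{t_T\}+o(1)$. Hence

$$\rho^T\|u_T\|\ge b_{T-1}-\rho^T\|\sigma_T\|-o(1)\ge\rho Z-o(1).$$

Since $G_{\rm cl}\ge\beta^{T+1}\mathbb E\{\|u_T\|^2\}$, Fatou's lemma and (14) give (16). ∎

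### 4.2 Lower bounds

To obtain (ii), we supply the observer with weak advance information about each $\sigma_j$. For an integer $r\ge2$ and $\Omega>1$, let

$$\omega_1=\omega_{r+1}=0,\qquad \omega_i=\Omega^i\ \ (2\le i\le r),\qquad \alpha_l=\omega_l-\omega_{l+1}.$$

Thus $\sum_{l=i}^r\alpha_l=\omega_i$. Each construction below has a small scale $\delta_1$ such that

$$\frac{\hat t_j(k)-\mathbb E\{t_j\}}{\delta_1}\to\omega_i\sigma_j \tag{17}$$

when the last packet before time $k\le j$ arrived at time $j-i$, with $1\le i\le r$.

Suppose that $k\le T-2$ and that this packet arrived at time $k-\ell$, with $1\le\ell\le r-1$. By (17), $\tau_k/(\Lambda\delta_1)$ tends to a fixed positive multiple of $(\omega_\ell\sigma_k,\ \rho\,\omega_{\ell+1}\sigma_{k+1})$. Moreover $\omega_\ell/\omega_{\ell+1}\le1/\Omega$. If $\Lambda\delta_1\to\infty$, condition (ii) follows by letting $\Omega\to\infty$ along a diagonal sequence.

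**Theorem 5.** *For all $\beta\in(0,1)$ and $\lambda\in(0,1]$,*

$$\kappa(\beta,\lambda)\ge\lambda\kappa_\beta+1-\lambda. \tag{18}$$

*In particular, $\max_\lambda\kappa(\beta,\lambda)=\kappa(\beta,1)=\kappa_\beta$. For every $\lambda\in(0,1)$,*

$$\lim_{\beta\to1^-}(1-\beta)\kappa_{\mathcal N}(\beta,\lambda)=\lim_{\beta\to1^-}(1-\beta)\kappa(\beta,\lambda)=4\lambda. \tag{19}$$

*Proof:* The upper bounds follow from Theorem 3, since $(1-\beta)\kappa_\beta=(1+\rho)^2\to4$. We give two constructions for the lower bounds.

*(a) General distributions.* Let $d=1$. Take $r=T$ if $\lambda<1$, and $r=2$ if $\lambda=1$. Set

$$X_j=(\sigma_j,h_{j,1},\ldots,h_{j,r}),\qquad t_j=\sum_{l=1}^rh_{j,l},\qquad w_k\sim\mathcal N(0,I).$$

At lead $i\le r$ the sensor reports the entries $h_{j,l}$ with $l\ge i$. At lead 1 it also reports $\sigma_j$. All the $\Sigma^{(i)}$ are diagonal and positive definite, with $m_i=1$ for $i\ge1$ and $m_0=1-\lambda/(1+\upsilon)$.

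Fix $\eta\in(0,1)$. Let $v_k=0$ with probability $1-\eta$, and otherwise let $v_k\sim\mathcal N(0,\upsilon I/\eta)$. With probability $1-\eta$, let the initial error have the following form:

- $\sigma_1,\ldots,\sigma_{T+1}$ are independent equiprobable signs;
- $h_{j,l}-\mathbb E\{h_{j,l}\}=\delta\alpha_l\sigma_j$ for $2\le j\le T+1$;
- all other entries are zero.

Denote the covariance of this vector by $Y_\delta$. With the remaining probability, let the initial error be zero-mean Gaussian with covariance $(\Sigma_0-(1-\eta)Y_\delta)/\eta$. Apart from its zero row and column for $u_{-1}$, this matrix is positive definite at $\delta=0$, and hence for small $\delta>0$. The initial error thus has covariance $\Sigma_0$, as required.

Let $\mathcal E$ be the event that the first alternative occurs for $x_0,v_0,\ldots,v_{T-1}$. It has probability $(1-\eta)^{T+1}$ and is independent of the losses. On $\mathcal E$ we have $\Delta_k=\gamma_k\sigma_{k+1}/(1+\upsilon)$, which gives (i) as $\upsilon\to0$.

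The observer updates each entry with a scalar gain in $[0,1]$. If $\lambda<1$, then $\Sigma^{(i)}\succeq(1-\lambda)^{T+1}I$, so the gains of all measured entries tend to one as $\upsilon\to0$. If $\lambda=1$, the first reading of each entry of a block $X_j$, $j\ge2$, is received at a non-negative time with a gain tending to one. In both cases, on $\mathcal E$, the estimate of such an entry equals its mean until a reading is received, and tends to its true value afterwards.

This proves (17) with $\delta_1=\delta$ as $\upsilon\to0$, and the left side of (17) does not depend on $\delta$. For $j=1$ the only possible case is $i=1$, in which both sides vanish. If no packet has arrived before time $k$, then $b_k=0$ by (15). Finally, $|\hat t_j(k)-\mathbb E\{t_j\}|\le\delta\sum_l|\alpha_l|$ on $\mathcal E$ for the indices in (iii).

Take $\Lambda=\delta^{-2}$ and let $\Omega\to\infty$. Choose $\upsilon$ sufficiently small in terms of $\Omega$, and then $\delta$ sufficiently small in terms of both. Lemma 4 applies with $k_0=0$. Letting $\eta\to0$ and then $T\to\infty$ in (16) gives

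$$\kappa(\beta,\lambda)\ge\frac{1-\beta}\lambda\,\mathbb E\Big\{\Big(\sum_{k\ge0}\rho^k\gamma_k\Big)^2\Big\}=\frac{1-\beta}{\lambda}\Big(\frac{\lambda^2}{(1-\rho)^2}+\frac{\lambda(1-\lambda)}{1-\beta}\Big),$$

which is (18).

*(b) Gaussian distributions.* Let $\lambda<1$ and $T\ge2r+2$, and let $x_0,w_k,v_k$ be Gaussian. Each block consists of $d$ independent copies, scaled by $d^{-1/2}$, of a vector $(s_2,\ldots,s_r,\sigma,t)$. On entering the register this vector has covariance

$$\operatorname{diag}\{\delta^{-2}(1-\lambda)^{-r}I,\ 1,\ \delta^2\}.$$

For each copy, the sensor reports:

- $s=(s_2,\ldots,s_r)$ at leads $2r,\ldots,r+1$;
- $h_l:=s_l+\alpha_l\sigma+t$ for $i\le l\le r$, at each lead $i=r,\ldots,2$;
- $h_2,\ldots,h_r$ and $\sigma$ at lead 1.

Each $C_i$ has full row rank, and $\Sigma^{(i)}\succeq(1-\lambda)^{T+1}\Sigma_w\succ0$. The gains and estimates are therefore continuous at $\upsilon=0$, and we compute them there. We work with one unscaled copy, with its mean removed.

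First consider any error $e$ with covariance $\Sigma\succ0$ that is read successively through full row rank matrices $E_1,E_2,\ldots$ with non-decreasing row spaces. The matrices

$$\Pi_0:=0,\qquad \Pi_l:=\Sigma E_l^\top(E_l\Sigma E_l^\top)^{-1}E_l$$

are nested projections. We claim that the observer error is always $(I-\Pi_l)e$, where $l$ indexes the last reading received.

Suppose that this holds before reading $l$. The covariance $\Sigma'$ in (13) is then a convex combination of the matrices $(I-\Pi_{l'})\Sigma$, $l'<l$. Hence

$$(I-\Pi_l)\Sigma'E_l^\top=(I-\Pi_l)\Sigma E_l^\top=0.$$

It follows that the gain $\Sigma'E_l^\top(E_l\Sigma'E_l^\top)^{-1}$ equals $\Sigma E_l^\top(E_l\Sigma E_l^\top)^{-1}$. The claim follows from $(I-\Pi_l)(I-\Pi_{l'})=I-\Pi_l$.

Apply the claim to the readings of $s$ in a block $X_j$ with $j\ge2r$, all of which occur at non-negative times. After these readings the error is $(\chi s,\sigma,t)$, where $\chi$ indicates that all $r$ packets were lost. Its covariance is $\operatorname{diag}\{\delta^{-2}I,1,\delta^2\}$.

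Now apply the claim to the remaining readings, starting from this covariance, and evaluate the estimates when $\chi=0$. Fix $\Omega$, let $\delta\to0$, and note that $t=O(\delta)$ in probability. At a lead $i\ge2$, the inverse covariance of the readings is $\delta^2(I+O(\delta^2))$. The $l$th reading has covariance $\alpha_l$ with $\sigma$ and $\delta^2$ with $t$. If the last packet received was at this lead, then

$$\hat\sigma=O(\delta^2),\qquad \hat t=\delta^4\big(\omega_i\sigma+O(\delta)\big).$$

The readings at lead 1 are equivalent to readings of $\sigma$ and of the $s_l+t$. If they are received, then

$$\hat\sigma=\sigma,\qquad \hat t=O(\delta^5).$$

Thus (17) holds with $\delta_1=\delta^4$ when $\chi=0$. The readings at leads $i\ge2$ reduce the error variance of $\sigma$ by $O(\delta^2)$, so $m_0\to1-\lambda$.

Let $\mathcal E$ be the event that every $r-1$ consecutive instants in $[0,T]$ contain an arrival. On $\mathcal E$ we have $\chi=0$ for $2r\le j\le T+1$, and $\ell\le r-1$ for $2r\le k\le T$. Take $\Lambda=\delta^{-5}$ and let $\Omega\to\infty$. Choose $\delta$ sufficiently small in terms of $\Omega$, and then $\upsilon>0$ sufficiently small in terms of both. The estimates above give (i)–(iii) with $k_0=2r$.

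As $d\to\infty$, we have $\|\sigma_j\|\to1$ in probability for $j\ge2r$. By (16) and Fatou's lemma,

$$\kappa_{\mathcal N}(\beta,\lambda)\ge\frac{1-\beta}\lambda\,\mathbb E\{1_{\mathcal E}\bar Z_+^2\},\qquad \bar Z:=\sum_{k=2r}^{T-2}\rho^k\gamma_k-\rho^{T-1}.$$

Take $r=\lceil(1-\beta)^{-1/2}\rceil$ and $T=\lceil(1-\beta)^{-2}\rceil$, and let $\beta\to1$. Then $\rho^{2r}\to1$, $\rho^T\to0$ and

$$1-\mathbb P\{\mathcal E\}\le(T+1)(1-\lambda)^{r-1}\to0.$$

The mean of $(1-\rho)\bar Z$ tends to $\lambda$ and its variance tends to zero. Since $(1-\beta)/(1-\rho)\to2$, we obtain $\liminf(1-\beta)\kappa_{\mathcal N}(\beta,\lambda)\ge4\lambda$. ∎

**Remark 6.** For Gaussian systems, the leading constant in (19) increases with the arrival probability, although there is no violation at $\lambda=1$. Construction (b) shows how losses cause the violation. The constant gain almost ignores a reading that is badly corrupted after a rare burst of losses. The reading is nevertheless accurate most of the time, and the active constraint rescales its small effect on the estimate into a full-sized plan. The constructions use large state dimensions, and a gain $K$ that is stabilising but not LQ-optimal.

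## 5. Closed loop violation with optimised feedback gains

In the full scheme, the optimiser can assign the available threshold to a gain acting on the next innovation. The threshold is then multiplied by the square of the normalised innovation. If successive innovations are dependent, the expected product of these factors can be very large.

**Theorem 7.** *Fix $\beta\in(0,1)$. Consider the full scheme with $N=1$, for initially feasible problems with four states and one input in which $A$ is Schur stable, $K$ is the LQ-optimal gain for $(A,B,Q,R)$, and Assumptions 1 and 2 hold. The ratio $G_{\rm cl}/\epsilon$ is unbounded in each of the following classes:*

*(a) $\lambda\in(0,1)$ is fixed and $x_0,w_k,v_k$ are Gaussian;*

*(b) $\lambda\in(0,1]$ is fixed, $w_k$ may be non-Gaussian, and $M$ equals the time-varying Kalman gain $\Sigma_kC^\top(C\Sigma_kC^\top+\Sigma_v)^{-1}$ for every $k$ and every loss sequence.*

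*Proof:* In both cases the first state obeys $z_{k+1}=z_k/2+u_k$, with $z_0>0$ known, and we take $Hx_k=z_k$ and $R=1$. The other states are uncontrollable. The coefficient of $z_k$ in the LQ gain is therefore that of the scalar problem with data $(1/2,1,1,1)$, which has a fixed closed loop pole $\phi\in(0,1/2)$. We set $\epsilon=G(0,\hat x_0,\Sigma_0)$. Since $N=1$, we then have $\mu_k=G(0,\hat x_k,\Sigma_k)$ for all $k\ge0$.

*(a)* Let $x_k=(z_k,\sigma_k,s_k,s_{k+1})$ and $\|x_k\|_Q^2=(z_k-\sigma_k)^2$, where

$$\sigma_{k+1}=a\sigma_k+w_k^{(1)},\qquad s_{k+2}=w_k^{(2)},\qquad y_k=(s_{k+1},\ \sigma_k+s_k)+v_k.$$

Here $a\in(0,1)$, $\Sigma_w=\operatorname{diag}\{1-a^2,\Theta\}$ and $\Sigma_v=I$. Equation (4) is solved by $\Sigma_0=\operatorname{diag}\{0,P,\Theta',\Theta\}$, where $P\in(0,1)$ and

$$\Theta'=\Theta-\frac{\lambda\Theta^2}{\Theta+1}\ge(1-\lambda)\Theta,\qquad (1-a^2)(1-P)=\frac{\lambda a^2P^2}{P+\Theta'+1}.$$

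The matrix $M$ has two non-zero entries. The gain from $\zeta_k^{(1)}$ to $s_{k+1}$ is $\Theta/(\Theta+1)$, and the gain from $\zeta_k^{(2)}$ to $\sigma_k$ is $m=P/(P+\Theta'+1)$. The matrices $\Psi_k$ are triangular with diagonal entries $1/2,\ a(1-\gamma_km),\ 0,\ 0$, so Assumption 1 holds.

By (3), every $\Sigma_k$ is diagonal. Let $P_k$ be its second diagonal entry, and write $C\Sigma_kC^\top+I=\operatorname{diag}\{S_k^{(1)},S_k^{(2)}\}$. We parameterise the plan by $\vartheta\in\mathbb R^3$, where

$$z_{1|k}=\vartheta_0+\sum_{l=1}^2\vartheta_l\,\frac{\zeta^{(l)}_{0|k}}{\sqrt{\lambda S_k^{(l)}}}.$$

The predicted second moment of $z_{1|k}$ is then $\|\vartheta\|^2$. For $i\ge1$ the predictions satisfy $z_{i+1|k}=\phi z_{i|k}+\psi\hat\sigma_{i|k}$, where $\psi$ does not depend on $\Theta$.

Fix $a$ and $z_0$, and let $\Theta\to\infty$. We realise all the noise variables by scaling fixed standard Gaussian variables and take limits in probability. We have $m=O(1/\Theta)$, while the innovation variances are $O(\Theta)$ uniformly in time and in the loss sequence. Hence $P_k\to1$ and $\hat\sigma_k\to0$, and the predicted second moments of $\hat\sigma_{i|k}$ tend to zero uniformly in $i$. In particular, $\epsilon\to z_0^2/(1-\beta\phi^2)$.

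Expanding the squares gives, up to terms independent of $\vartheta$,

$$G=\frac{\beta}{1-\beta\phi^2}\|\vartheta-o(1)\|^2,\qquad J=\pi_1\|\vartheta-\bar\vartheta_k\|^2,$$

where

$$\pi_1\bar\vartheta_k=\Big(\frac{z_k}2,\ 0,\ \pi_2P_k\sqrt{\lambda/S_k^{(2)}}\Big)+o(1),$$

$$\pi_1=1+\beta\,\frac{1+(\phi-\frac12)^2}{1-\beta\phi^2},\qquad \pi_2=\frac{\beta a}{1-\beta\phi a}.$$

The solution of (6) is the projection of $\bar\vartheta_k$ onto a ball with centre $o(1)$ and radius $\phi|z_k|+o(1)$. This projection is continuous in the point, the centre and the radius. The realised normalised innovations have unit second moments, so we may pass to the limit one step at a time.

Fix $n\ge1$ and consider the event $\gamma_0=\cdots=\gamma_n=1$. At $k=0$ we have $S_0^{(2)}\to\infty$, so $z_1\to\phi_0z_0$ with $\phi_0:=\min\{\phi,1/(2\pi_1)\}$. For $1\le k\le n$, the error in $s_k$ is $(s_k-\Theta v^{(1)}_{k-1})/(\Theta+1)$. Hence $S_k^{(2)}\to3$ and

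$$\zeta_k^{(2)}\to\iota_k:=\sigma_k-v^{(1)}_{k-1}+v_k^{(2)},$$

where the limiting sequence $\{\sigma_k\}$ is stationary with unit variance. The limiting closed loop recursion is

$$z_{k+1}=\min\Big\{\frac1{\pi_1},\ \frac{\phi|z_k|}{\sqrt{z_k^2/4+\lambda\pi_2^2/3}}\Big\}\Big(\frac{z_k}2+\frac{\pi_2\iota_k}3\Big). \tag{20}$$

Now let $z_0\to0$. Induction in (20) gives

$$\frac{|z_{n+1}|}{z_0}\to\phi_0\prod_{k=1}^n\frac{\phi|\iota_k|}{\sqrt{3\lambda}}.$$

The event considered has probability $\lambda^{n+1}$ and is independent of the $\iota_k$. Applying Fatou's lemma to both limits, we obtain

$$\sup\frac{G_{\rm cl}}\epsilon\ge(1-\beta\phi^2)\,\beta\lambda\phi_0^2\Big(\frac{\beta\phi^2}3\Big)^n\,\mathbb E\Big\{\prod_{k=1}^n\iota_k^2\Big\}.$$

Conditioning on $\{\sigma_k\}$ shows that the last expectation equals $\mathbb E\{\prod_k(\sigma_k^2+2)\}$, which is at least $\mathbb E\{\prod_k\sigma_k^2\}$. As $a\to1$, this lower bound tends to the Gaussian moment $1\cdot3\cdots(2n-1)$. The constants $\phi$ and $\phi_0$ do not depend on $a$ or $n$, so letting $n\to\infty$ proves (a).

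*(b)* Let $x_k=(z_k,\sigma_{k-1},\sigma_k,w^{(2)}_{k-1})$ and $\|x_k\|_Q^2=(z_k-\sigma_{k-1})^2$, where

$$\sigma_{k+1}=w_k^{(1)}+w_{k-1}^{(2)},\qquad y_k=\sigma_k+v_k.$$

Let $w_k=0$ with probability $1-\eta$, and otherwise let $w_k=(\pm1,\pm1)/\sqrt\eta$ with independent equiprobable signs. Then $\Sigma_w=I$. Let $x_0$ and $v_k$ be Gaussian, with $\Sigma_v=1$ and $\Sigma_0=\operatorname{diag}\{0,\,2-4\lambda/3,\,2,\,1\}$. As in (a), only the first entry of $\hat x_0$ is non-zero.

Assumptions 1 and 2 hold with $M=(0,0,2/3,0)^\top$. Every $\Sigma_k$ is diagonal with last two entries $2$ and $1$, so $M$ is also the time-varying Kalman gain.

The estimates of the last two states are always zero, and the LQ gain does not act on the second state. Hence $\zeta_k=\gamma_ky_k$, $z_{i+1|k}=\phi z_{i|k}$ for $i\ge1$, and $\epsilon=z_0^2/(1-\beta\phi^2)$. The expansion in (a) now has no error terms. It shows that (20) holds exactly for all $k\ge0$, with $\pi_2=2\beta$ and $\iota_k=\gamma_ky_k$. Fatou's lemma gives

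$$\liminf_{z_0\to0}\frac{G_{\rm cl}}\epsilon\ge(1-\beta\phi^2)\sum_{k=0}^\infty\Big(\frac{\beta\phi^2}3\Big)^k\,\mathbb E\Big\{\prod_{j<k}y_j^2\Big\}. \tag{21}$$

The two entries of $w_0$ have equal magnitude, and they enter $y_1$ and $y_2$ respectively. Therefore $\mathbb E\{y_0^2y_1^2y_2^2\}=3(8+1/\eta)$, and letting $\eta\to0$ proves (b). ∎

Under Assumption 2, the restricted scheme can be made safe by starting it from $\mu_0=\epsilon/\kappa_\beta$, provided this is feasible. Theorem 7 shows that no tightening factor depending only on $\beta$, $\lambda$, $N$ and the dimensions works for the full scheme.

## 6. Strengthened constraint condition

The update (7) compares two plans after averaging over an assumed distribution of the estimation error. In this section we compare them for every possible value of the error. A related idea is used for re-solving subgames of imperfect information games, where one value is preserved for each hidden state of the opponent (Burch et al., 2014).

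If the initial error of the predictions at time $k$ is fixed at $\Sigma_k^{1/2}\xi$, the predicted constraint value is a quadratic function of $\xi$. We write it as

$$\begin{bmatrix}\xi\\1\end{bmatrix}^\top\mathbf G_k(\theta)\begin{bmatrix}\xi\\1\end{bmatrix},$$

where $\mathbf G_k(\theta)$ is symmetric of order $n_x+1$ and $n_x$ is the state dimension. This matrix depends on the noise distributions only through $\Sigma_w$, $\Sigma_v$ and $\lambda$.

Since $G(\theta,\hat x_k,\Sigma_k)=\operatorname{tr}\mathbf G_k(\theta)$, the original constraint for $k\ge1$ is $\operatorname{tr}\mathbf G_k(\theta)\le\operatorname{tr}\mathbf G_k(\theta_k^\circ)$. For a design parameter $\nu\ge0$, we replace the constraints in (6) by

$$\begin{aligned}\operatorname{tr}\mathbf G_0(\theta)&\le\epsilon-\frac{\beta\nu n_x}{1-\beta},\\ \mathbf G_k(\theta)&\preceq\mathbf G_k(\theta_k^\circ)+\operatorname{diag}\{\nu I,0\},\qquad k\ge1.\end{aligned} \tag{22}$$

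The choice $\nu=0$ leaves the initial problem unchanged.

**Theorem 8.** *Let Assumption 1 hold and suppose that (22) is feasible at $k=0$. For both the full and the restricted scheme, the constraint (22) is equivalent to a linear matrix inequality in $\theta$ and is feasible for all $k$. The resulting closed loop system satisfies $G_{\rm cl}\le\epsilon$ for all distributions of $x_0,w_k,v_k$ allowed in Section 2.1.*

*Proof:* The innovations do not depend on the inputs, so the predicted sequence $\{Hx_{i|k}\}$ is bilinear in $(\xi,1)$ and $(\theta,1)$. Its finitely many coefficients are square integrable with respect to the discounted expectation. Factorising their Gram matrix gives $\mathbf G_k(\theta)=F_k(\theta)^\top F_k(\theta)$, where $F_k$ is a finite matrix that is affine in $\theta$. Schur complements then turn (22) into linear matrix inequalities. The plan $\theta_k^\circ$ is feasible for every $k\ge1$.

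Since $\Sigma_k$ is the second moment of $e_k$ given the losses, $e_k$ lies in the range of $\Sigma_k$ almost surely. The minimum norm solution $\xi_k$ of $e_k=\Sigma_k^{1/2}\xi_k$ satisfies

$$\mathbb E\{\|\xi_k\|^2\}=\mathbb E\{\operatorname{rank}\Sigma_k\}\le n_x.$$

Let $W_k$ and $W_k^\circ$ be the values at $(\xi_k,1)$ of the quadratic forms $\mathbf G_k(\theta_k^*)$ and $\mathbf G_k(\theta_k^\circ)$. By (22),

$$W_k\le W_k^\circ+\nu\|\xi_k\|^2,\qquad k\ge1.$$

Let $\mathcal F_k$ be generated by $x_0$ and $(w_j,v_j,\gamma_j)$, $j<k$. It determines $e_k$, $\hat x_k$ and $\theta_k^*$, and it is independent of the future noise and losses. Thus $W_k$ is the expected discounted sum from time $k$, conditional on $\mathcal F_k$, if $\theta_k^*$ is followed indefinitely. Following $\theta_k^*$ means applying $u_k$ and then following $\theta^\circ_{k+1}$, so

$$W_k=\|Hx_k\|^2+\beta\,\mathbb E\{W^\circ_{k+1}\mid\mathcal F_k\}.$$

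Taking expectations gives

$$\mathbb E\{\|Hx_k\|^2\}+\beta\,\mathbb E\{W_{k+1}\}\le\mathbb E\{W_k\}+\beta\nu n_x.$$

We sum these inequalities with weights $\beta^k$. The result follows from $W_k\ge0$, $\mathbb E\{W_0\}=\operatorname{tr}\mathbf G_0(\theta_0^*)$ and the first line of (22). ∎

**Remark 9.** With $\nu=0$, the matrix inequality is the weakest test on a pair of plans that is safe whatever the dependence between the change of plan and the error. Suppose that it fails. By continuity and scaling, the quadratic form $\mathbf G_k(\theta)-\mathbf G_k(\theta_k^\circ)$ is positive at some $(\xi^*,1)$. Give $\xi$ a small atom at $\xi^*$, and complete its distribution with a Gaussian component so that it has mean zero and covariance $I$. Using $\theta$ on the atom and $\theta_k^\circ$ elsewhere then gives an expected sum greater than $\operatorname{tr}\mathbf G_k(\theta_k^\circ)$.

**Remark 10.** In the restricted scheme, the upper left block of $\mathbf G_k(\theta)$ does not depend on $\theta$, and the off-diagonal block is affine in $\theta$. With $\nu=0$, condition (22) is therefore the original quadratic constraint together with at most $n_x$ linear equalities.

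## 7. Numerical examples

This section evaluates the preceding formulas for (A) the restricted scheme and (B) the full scheme. The values are computed in closed form.

*Example A:* We take the arrival probability $\lambda=0.6$ used by Yan et al. (2020). Table 1 lists the bounds on $\kappa(\beta,\lambda)$, starting with their discount factor $\beta=0.8$. These are worst cases over plants, and they do not conflict with the constraint satisfaction observed in that paper's pendulum simulation.

| $\beta$ | Lower bound (18) | Upper bound (10) | $4\lambda/(1-\beta)$ |
|---|---|---|---|
| 0.8 | 11.2 | 17.3 | 12 |
| 0.99 | 239.2 | 260.7 | 240 |
| 0.999 | 2399.2 | 2463.2 | 2400 |

Table 1. Worst-case ratio $G_{\rm cl}/\epsilon$ for the restricted scheme, to one decimal place.

*Example B:* Consider the plant in part (b) of the proof of Theorem 7, with $\beta=0.8$, $\eta=10^{-3}$ and any $\lambda\in(0,1]$. The derivation of (21) also applies to the stabilising gain $K=0$, for which $\phi=1/2$. The first four terms give

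$$0.8\,(1+0.2+0.04+0.896)=1.7088.$$

Thus $G_{\rm cl}>1.7\epsilon$ for all sufficiently small $z_0$, although the observer is the Kalman filter. Under (22) with $\nu=0$, the upper left block of $\mathbf G_k(\theta_k^\circ)$ is zero. This forces $L^*_{0,0|k}=0$ and $|z_{k+1}|\le|z_k|/2$ for $k\ge1$, and the constraint is satisfied.

## 8. Conclusion

This paper determines how far re-optimisation with a fixed-gain observer can violate a discounted expectation constraint. With fixed feedback gains and a steady state observer, the worst factor over plants, distributions and arrival probabilities is $(1+\sqrt\beta)/(1-\sqrt\beta)$. For a fixed arrival probability $\lambda<1$ it is asymptotic to $4\lambda/(1-\beta)$ as $\beta\to1$, even with Gaussian noise. Its exact value for fixed $\beta$ and $\lambda<1$ remains open. With optimised feedback gains the factor is unbounded. A matrix-valued threshold restores the guarantee while preserving convexity and recursive feasibility.
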